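# Neural Scaling Laws From Polynomial Networks: The Planar Solution Beyond the Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang solved the linear scaling model of Maloney, Roberts and Sully at nonzero ridge. He obtained laws for the optimal test loss and the optimal ridge in terms of the numbers $N$ of features and $T$ of samples. That model is meant to imitate a nonlinear network, and we ask whether its solution, constants included, holds for such a network.

We take Gaussian inputs in dimension $D\le\infty$ with covariance eigenvalues $i^{-(1+\alpha)}$, and a random network with polynomial activations of total degree $d$. Inner layers, if any, are infinitely wide. Only the readout is trained, and the teacher is drawn from the same architecture. We prove that as $n=\min(N,T)\to\infty$ with $n\le D^{d-\epsilon}$, the optimal expected test loss is asymptotic to Zhang's formula, with the amplitude replaced by an explicit power of a B-spline in $\log n$. The same holds for the optimal ridge when $N$ and $T$ are comparable.

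For one hidden layer and $D=\infty$, no other activation of polynomial growth keeps the loss within logarithmic factors of $n^{-\alpha}$, and ReLU gives no power law at all.

## I. Introduction

The test loss of large neural networks often falls as a power of the model size $N$ and the training set size $T$ [1]. Maloney, Roberts and Sully [2] traced this to two ingredients: the inputs have a power-law spectrum, and nonlinear activations continue that spectrum beyond the input dimension. To obtain a solvable model, they replaced the nonlinearity by a linear map from a large Gaussian latent space.

Zhang [3] summed the planar diagrams of this model for arbitrary ridge parameter $\gamma$. His solution is symmetric in $N$ and $T$. Up to explicit functions of $N/T$, the optimal loss scales as $(1/N+1/T)^{\alpha}$ and the optimal ridge as $(1/N+1/T)^{\alpha-1}$. At $\alpha=1$, a ridge tuned at one size is therefore optimal at every size.

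We ask which of these predictions survive when the nonlinearity is put back. For networks with polynomial activations, in the setting of the abstract, the dependence on $N/T$ survives exactly but the amplitude runs with the size (Theorems 1 and 2). For example, take one hidden layer, the activation $\sigma(t)=t^2$, $\alpha=1$ and $N\asymp T$. Then

$$
\inf_\gamma L\simeq\frac{\pi^2}{4}V^2\Big(\frac1N+\frac1T\Big),\qquad \gamma^\star\simeq\frac{\pi^2}{4}V^2,\qquad
V=\begin{cases}\log n,& n\le D,\\ \log (D^2/n),& D\le n\le D^{2-\epsilon}.\end{cases}
$$

Here $\simeq$ means that the ratio tends to one. The power law continues past the input dimension, as anticipated in Ref. [2]. The optimal ridge is no longer constant: it rises until $n=D$ and then falls.

Exact asymptotics for nonlinear random features are known for isotropic high-dimensional inputs [4]. For power-law inputs, Paquette, Xiao and Zhu [5] showed that polynomial features retain the spectral exponent, with eigenvalues of order $(\log^{d-1}I/I)^{1+\alpha}$. Refs. [6,7] study spectra and risk formulas for kernel regression on such inputs. To our knowledge, the test loss at finite width has not been determined with its constant.

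The closest general theorem is that of Defilippis, Loureiro and Misiakiewicz [8]. It assumes that quadratic forms in the eigenfunctions fluctuate only on the scale of the Frobenius norm. This fails here for every $d\ge2$. The $k$ eigenfunctions $x_1\cdots x_{d-1}x_i$, $d\le i<d+k$, share a factor, so the sum of their squares fluctuates at order $k$ instead of $\sqrt k$.

We show that a law of large numbers for quadratic forms, with no rate, is enough when combined with moment bounds. For limiting spectra this principle is due to Bai and Zhou and to Pajor and Pastur [9]; see Ref. [10] for random tensors. To reach the test loss, we view prediction as filling in one entry of an exchangeable array, as in bi-cross-validation [11]. A Schur complement then expresses the loss through the spectrum of that array.

Sec. II defines the model and Sec. III solves it. Sec. IV optimizes the ridge and treats other activations. Sec. V discusses duality, and Sec. VI concludes. App. A adds label noise.

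## II. Model

Fix $\alpha>0$ and put $p=1+\alpha$. An input $z$ has coordinates $z_i=i^{-p/2}x_i$ for $1\le i\le D\le\infty$, where the $x_i$ are independent standard Gaussians.

The network has $H\ge1$ hidden layers. Its activations $\sigma_h$ are polynomials of degrees $d_h\ge1$ with leading coefficients $\bar\sigma_h$, and its total degree is $d=d_1\cdots d_H$. The first $H-1$ layers are infinitely wide, so they are described by the usual kernel recursion [12]:

$$
K_0(z,z')=z\cdot z',\qquad K_h(z,z')=\mathbb E\,\sigma_h(\xi(z))\,\sigma_h(\xi(z')),\quad \xi\sim \mathrm{GP}(0,K_{h-1}).
$$

The last hidden layer consists of $N$ independent copies of the feature

$$
f(u,x)=\sigma_H(\xi_u(z)).
$$

Here $\xi_u\sim\mathrm{GP}(0,K_{H-1})$ is written as a linear function of a sequence $u$ of independent standard Gaussians. For $H=1$ this is the ordinary random feature $\sigma_1(u\cdot z)$.

The teacher is a centered Gaussian process with covariance $K_H$. The student is linear in the labels, so its expected loss depends only on the second moments of the teacher. We may therefore take the teacher to be one more feature, $f(u_{N+1},\cdot)$. Let $x^1,\dots,x^T$ be the training samples and $x^{T+1}$ the test sample. All data then fit into one array,

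$$
\Phi=\big(f(u_j,x^s)\big)_{j\le N+1,\;s\le T+1}=\begin{pmatrix}\varphi&\widehat\varphi\\ y^{\mathsf T}&\widehat y\end{pmatrix}.
$$

The student minimizes $|\varphi^{\mathsf T}\theta-y|^2+\gamma|\theta|^2$. With $q=(\gamma+\varphi\varphi^{\mathsf T})^{-1}$ and $Q=(\gamma+\varphi^{\mathsf T}\varphi)^{-1}$, its error and expected test loss are

$$
e=\widehat y-\widehat\varphi^{\mathsf T}\varphi Qy=\widehat y-y^{\mathsf T}\varphi^{\mathsf T}q\widehat\varphi,\qquad L(N,T,\gamma)=\mathbb E\,e^2. \tag{1}
$$

At $\gamma=0$ we define $e$ by its limit as $\gamma\downarrow0$. The two forms in Eq. (1) show that $e$ is unchanged when $\Phi$ is transposed. For $H=1$ and $\sigma_1(t)=t$ we recover the model of Refs. [2,3], up to normalization.

Let $k_0=1$ and $k_h=\bar\sigma_h^2\,d_h!\,k_{h-1}^{d_h}$. Let $V$ be the density of the $d$-fold convolution of Lebesgue measure on $[0,\log D]$:

$$
V(t)=\frac1{(d-1)!}\sum_{k=0}^d(-1)^k\binom dk\,(t-k\log D)_+^{d-1}.
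$$

For $D=\infty$ only the term $k=0$ is present. The amplitude of our scaling laws will be

$$
\boxed{\;\mathcal A=d!\,k_H\left[\frac{\pi/p}{\sin(\pi/p)}\,\frac{V(\log n)}{d!}\right]^{p},\qquad n=\min(N,T).\;}\tag{2}
$$

**Standing assumption.** The exponent $\alpha$, the activations and a number $\epsilon>0$ are fixed, and $n\to\infty$ with $n\le D^{d-\epsilon}$. The dimension $D$ may vary with $n$.

Constants $C,c>0$ do not depend on $n$ or $D$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_k$ for the $L^k$ norm of a random variable.

## III. Solution

### A. Latent space

Divide $f$ by $(\mathcal An^{-p})^{1/2}$ and take its singular value decomposition,

$$
f(u,x)=\sum_I\sqrt{\lambda_I}\,\psi_I(u)\chi_I(x)=\psi(u)^{\mathsf T}S\chi(x),\qquad S^2=\Lambda=\mathrm{diag}(\lambda_I).
$$

Each of the families $\psi_I$ and $\chi_I$ is orthonormal, but its members are in general dependent and non-Gaussian. Let $P_\eta$ project onto the modes with $\lambda_I\le\eta$.

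**Proposition 1.** The following hold.

- **(P1)** For each $\kappa>0$, $n^{-1}\sum_I\lambda_I/(\lambda_I+\kappa)\to\kappa^{-1/p}$. Also $\operatorname{tr}\Lambda\le Cn^p$.
- **(P2)** For each $k\ge2$, $\|h\|_k\le C_k\|h\|_2$ for all $h$ in the closed span of the $\chi_I$. The same holds for the $\psi_I$.
- **(P3)** For each $\eta>0$, $\mathbb E|\chi^{\mathsf T}Z\chi-\operatorname{tr}Z|=o(n)$, uniformly over symmetric $Z$ with $\|Z\|\le1$ supported on $\{I:\lambda_I>\eta\}$. The same holds for $\psi$.

We prove this in the next two subsections. The rest of the solution uses only these properties, which are symmetric in $\psi$ and $\chi$.

### B. Counting modes

By Wick's theorem and induction, $K_H$ is a polynomial in $|z|^2$, $|z'|^2$ and $z\cdot z'$ with coefficients independent of $D$. It has degree $d$ in each of $z$ and $z'$, and the coefficient of $(z\cdot z')^d$ is $k_H$. Thus the $\chi_I$ have degree at most $d$ in $x$. The $\psi_I$ have degree at most $d_H$ in $u$.

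Gaussian hypercontractivity [13] states that $\|h\|_k\le(k-1)^{d/2}\|h\|_2$ on the closure of the polynomials of degree at most $d$. This proves (P2). The trace bound in (P1) follows from $\mathbb EK_H(z,z)\le C$ and the lower bound on $V$ given below.

For a set $J$ of $d$ distinct indices, write $x_J=\prod_{i\in J}x_i$ and $[J]=\prod_{i\in J}i$. Only the term $k_H(z\cdot z')^d$ of $K_H$ contains monomials with $d$ distinct coordinates of $z'$. Gaussian integration by parts therefore gives

$$
\mathbb E_{x'}\big[K_H(z,z')\,x'_J\big]=d!\,k_H\,[J]^{-p}\,x_J. \tag{3}
$$

So each $x_J$ is an exact eigenfunction. We call these modes *primary*.

The remaining, *secondary*, modes lie in the span of the normalized Hermite polynomials whose multi-index $\beta$ has $|\beta|\le d$ and involves at most $d-1$ coordinates. Write $[\beta]=\prod_ii^{\beta_i}$. The diagonal entries of $K_H$ in this basis are

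$$
\frac{[\beta]^{-p}}{\beta!}\,\mathbb E\,\partial_z^\beta\partial_{z'}^\beta K_H\le C[\beta]^{-p}, \tag{4}
$$

because $|z|$ has moments bounded uniformly in $D$.

Let $\mathcal N(Y)=\#\{J:[J]\le Y\}$, and suppose first that $d\ge2$. For $Y=e^t\ge1$ we claim

$$
\mathcal N(Y)=\frac{Y}{d!}\Big[V(t)+O\big((1+t)^{d-2}\big)\Big]. \tag{5}
$$

Let $\mu=\sum_{i\le D}i^{-1}\delta_{\log i}$. Its distribution function is within $1$ of that of Lebesgue measure on $[0,\log D]$. Replacing one factor at a time shows that the distribution functions of their $(d-1)$-fold convolutions differ by $O((1+t)^{d-2})$ on $[0,t]$. In particular, $\mu^{*(d-1)}$ gives mass $O((1+t)^{d-2})$ to each unit subinterval of $[0,t]$.

Summing over the last index, the number of ordered $d$-tuples with product at most $Y$ is

$$
Y\int w(t-s)\,d\mu^{*(d-1)}(s),\qquad w(s)=e^{-s}\min(D,\lfloor e^s\rfloor).
$$

The function $w$ vanishes for $s<0$. It is within $e^{-s}$ of $1$ on $[0,\log D]$ and equals $e^{-(s-\log D)}$ afterwards. The integral is therefore $V(t)+O((1+t)^{d-2})$.

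There are $O(Y(1+t)^{d-2})$ tuples of length $d-1$ with product at most $Y$. Up to a constant, this also bounds each of the following:

- the number of such $d$-tuples with a repeated index;
- the number of secondary $\beta$ with $[\beta]\le Y$;
- the number of sets $J$ with $[J]\le Y$ that contain any given index.

The first bound completes the proof of Eq. (5).

By scaling, $V(t)\asymp t^{d-1}$ for $0<t\le(d-\epsilon)\log D$. For all $t>0$ we also have $V(t)\le t^{d-1}$, and $|V'(t)|\le t^{d-2}$ almost everywhere. Put $Y_n=d!\,n/V(\log n)$, so that $\log Y_n=\log n+O(\log\log n)$. Eq. (5) gives, for each $s>0$,

$$
\mathcal N(sY_n)/n\to s,\qquad \mathcal N(sY_n)/n\le Cs(1+\log_+s)^{d-1}.
$$

For $d=1$ these statements are immediate, since $\mathcal N(Y)=\min(D,\lfloor Y\rfloor)$ and $D/n\to\infty$.

After rescaling, the eigenvalue in Eq. (3) is $(c_p[J]/Y_n)^{-p}$, where $c_p=(\pi/p)/\sin(\pi/p)$. Integration by parts and dominated convergence give

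$$
\frac1n\sum_{\rm primary}\frac{\lambda_I}{\lambda_I+\kappa}\to\int_0^\infty\frac{ds}{1+\kappa(c_ps)^p}=\kappa^{-1/p}.
$$

The trace of a concave function of an operator is at most the sum of that function over the diagonal entries. By Eq. (4) and the second counting bound,

$$
\sum_{\rm secondary}\frac{\lambda_I}{\lambda_I+\kappa}\le C\sum_\beta\min\big(1,(Y_n/[\beta])^p\big)=O(n/\log n). \tag{6}
$$

For $d=1$ there is at most one secondary mode. This proves (P1).

### C. Quadratic forms

We next identify the partner $\psi_J$ of $x_J$. It is proportional to $\mathbb E_x[fx_J]=\mathbb E_x\partial_Jf$. The process $\xi_u$ has degree $d'=d/d_H$ in $x$. In the Leibniz expansion of $\partial_J\sigma_H(\xi_u)$, only the top power of $\xi_u$ survives, with exactly $d'$ derivatives on each factor. Hence

$$
\psi_J=\mathrm{const}\cdot\sum_{J=J_1\sqcup\dots\sqcup J_{d_H},\ |J_i|=d'}\zeta_{J_1}\cdots\zeta_{J_{d_H}},
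$$

where $\zeta_{J'}$ is $\mathbb E_x[\xi_ux_{J'}]$ normalized to unit variance. By Eq. (3) for $K_{H-1}$, the $\zeta_{J'}$ are independent standard Gaussians.

Let $\Psi$ be the vector of the $x_J$, or of the $\psi_J$, with eigenvalue above $\eta$. It has $O(n)$ coordinates, each a polynomial in at most $2^d$ independent Gaussian variables. By the third counting bound, each variable enters at most $\Delta=O(n/\log n)$ coordinates. For $d=1$ it enters just one.

Let $E_i$ project onto the coordinates that involve variable $i$. The Gaussian Poincaré inequality, Cauchy–Schwarz and hypercontractivity give

$$
\operatorname{Var}(\Psi^{\mathsf T}Z\Psi)\le4\sum_i\mathbb E\,|\partial_i\Psi|^2|E_iZ\Psi|^2\le C\Delta\sum_i\operatorname{tr}(E_iZ^2)\le C\Delta n=o(n^2).
$$

By Eq. (6), only $o(n)$ secondary modes have eigenvalue above $\eta$. By Cauchy–Schwarz, including them changes the quadratic form by $o(n)$ in $L^1$. This proves (P3), and with it Proposition 1. ∎

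We record two consequences. First, Minkowski's inequality extends (P2) to vectors and bilinear forms:

$$
\big\||Z\chi|\big\|_k\le C_k\|Z\|_F,\qquad \|\chi^{\mathsf T}Z\psi\|_k\le C_k^2\|Z\|_F. \tag{7}
$$

Second, call a sequence of operators $Z$ *light* if $\limsup n^{-1}\|ZP_\eta\|_F^2\le C\eta^{\alpha/p}$ for every $\eta>0$. The operator $S$ is light by (P1), because $\lambda\le2\eta\lambda/(\lambda+\eta)$ for $\lambda\le\eta$.

**Lemma 1.** If $Z_1,Z_2$ are light and bounded in operator norm, then $\|Z_i\|_F^2=O(n)$ and

$$
\mathbb E\big|(Z_1\chi)\cdot(Z_2\chi)-\operatorname{tr}Z_1^{\mathsf T}Z_2\big|=o(n).
$$

The estimate is uniform when the hypotheses are, and it also holds for $\psi$.

*Proof.* By polarization we may take $Z_1=Z_2=Z$. Only $O(n)$ eigenvalues exceed $1$, so $\|Z\|_F^2=O(n)$. Replacing $Z$ by $Z(1-P_\eta)$ changes $|Z\chi|^2$ by at most $2\|ZP_\eta\|_F\|Z\|_F$ in $L^1$. Apply (P3) and then let $\eta\to0$. ∎

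### D. Resolvents

The next lemma uses the small-ball method of Koltchinskii and Mendelson [14]. The standard symmetrization, contraction and bounded-differences inequalities can be found in Ref. [15].

**Lemma 2.** Let $v_1,\dots,v_m$ be independent copies of a vector $v$ with trace-class $\Sigma=\mathbb Evv^{\mathsf T}$. Suppose $\|w\cdot v\|_4\le C_4\|w\cdot v\|_2$ for all $w$. There are $\delta,c>0$, depending only on $C_4$, such that if $t>0$ and $\operatorname{tr}\Sigma(\Sigma+t)^{-1}\le\delta m$, then

$$
\Sigma\preceq t+\frac1{cm}\sum_jv_jv_j^{\mathsf T}\qquad\text{with probability at least }1-e^{-cm}.
$$

*Proof.* It suffices to test against vectors $w$ with $w^{\mathsf T}\Sigma w=1$ and $t|w|^2\le1$. Put $\omega(s)=\min(|s|,1)$. The Paley–Zygmund inequality gives $\mathbb E\omega(w\cdot v)\ge c_0>0$. Since $w^{\mathsf T}(\Sigma+t)w\le2$, symmetrization and contraction give

$$
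\mathbb E\sup_w\Big|\sum_j\big(\omega(w\cdot v_j)-\mathbb E\omega(w\cdot v)\big)\Big|\le4\sqrt{2m\operatorname{tr}\Sigma(\Sigma+t)^{-1}}\le c_0m/4
$$

for small $\delta$. By bounded differences, $\sum_j\omega(w\cdot v_j)\ge c_0m/2$ for all such $w$, with the stated probability. Cauchy–Schwarz then gives $\sum_j(w\cdot v_j)^2\ge c_0^2m/4$. ∎

**Lemma 3.** Let $v,v_1,\dots,v_m$ be independent copies of $B\chi$, or of $B\psi$, where $B$ is light and $m/n\to a\in(0,\infty)$. Suppose that $\Sigma=BB^{\mathsf T}$ satisfies $\operatorname{tr}\Sigma\le n^C$ and

$$
n^{-1}\operatorname{tr}\Sigma(\Sigma+\kappa)^{-1}\to r(\kappa)\qquad(\kappa>0),
$$

where $r$ decreases strictly to zero. Put $\widehat\Sigma=n^{-1}\sum_jv_jv_j^{\mathsf T}$ and $G=(\omega+\widehat\Sigma)^{-1}$. Here $\omega>0$ is fixed or converges to a positive limit. Let $\kappa$ solve $\omega=\kappa(a-r(\kappa))$ in the limit. Then, in $L^1$,

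$$
\frac1n\operatorname{tr}\widehat\Sigma G\to r(\kappa),\qquad \frac1nv^{\mathsf T}Gv\to\frac{r(\kappa)}{a-r(\kappa)}. \tag{8}
$$

Let $\Pi$ project onto the orthogonal complement of $v_1,\dots,v_m$. If $r(\kappa_0)=a$ for some $\kappa_0>0$, then

$$
\liminf n^{-1}\,\mathbb E\operatorname{tr}\Sigma\Pi\ge a\kappa_0. \tag{9}
$$

*Proof.* All error terms are in $L^1$. Let $G_j$ be $G$ with $v_j$ removed, and put $\ell_j=v_j^{\mathsf T}G_jv_j/n$. Since $r(\infty)=0$, Lemma 2 applies with a fixed $t$. It gives $\Sigma\preceq CG_j^{-1}$ outside an event of probability $e^{-cn}$ that is independent of $v_j$. The quantities below have moments bounded by powers of $n$, so these events are negligible.

On the good event, $n^{-1}\operatorname{tr}\Sigma G_j$ equals $n^{-1}\operatorname{tr}\min(\Sigma^{1/2}G_j\Sigma^{1/2},C)$. The latter is at most $n^{-1}\operatorname{tr}\min(\Sigma/\omega,C)=O(1)$. By interlacing, it changes by $O(1/n)$ when one vector is added, removed or replaced. It is therefore within $o(1)$ of its mean, which we call $\tau$.

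Lemma 1, applied to $G_j^{1/2}B$, gives $\ell_j=\tau+o(1)$. Likewise $v^{\mathsf T}Gv/n=\tau+o(1)$. Consequently

$$
\frac1n\operatorname{tr}\widehat\Sigma G=\frac1n\sum_j\frac{\ell_j}{1+\ell_j}=\frac{a\tau}{1+\tau}+o(1). \tag{10}
$$

Set $\kappa_n=\omega n(1+\tau)/m$ and $\bar G=(\omega+\omega\Sigma/\kappa_n)^{-1}$. For a bounded function $w$, put $W=w(\Sigma)\bar G$. The resolvent and Sherman–Morrison identities give

$$
\operatorname{tr}w(\Sigma)(G-\bar G)=\frac1n\sum_j\left[\frac{\operatorname{tr}\Sigma WG}{1+\tau}-\frac{v_j^{\mathsf T}WG_jv_j}{1+\ell_j}\right].
$$

The operators $WB$ and $G_jB$ are light, and bounded on the good event. Also $\operatorname{tr}\Sigma W(G-G_j)=O(1)$. By Lemma 1 each bracket is $o(n)$, so

$$
\operatorname{tr}w(\Sigma)(G-\bar G)=o(n). \tag{11}
$$

Taking $w=1$ yields $n^{-1}\operatorname{tr}\widehat\Sigma G=r(\kappa_n)+o(1)$. Comparing with Eq. (10), we find $r(\kappa_n)=a-\omega/\kappa_n+o(1)$. The limiting equation has a unique solution, so $\kappa_n\to\kappa$. Eq. (8) follows.

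For Eq. (9), take $w(s)=ts/(t+s)$ with $t>\kappa$. The operator $\omega G-\Pi$ is positive, with trace at most $m-\operatorname{tr}\widehat\Sigma G$. Hence

$$
\operatorname{tr}\Sigma\Pi\ge\omega\operatorname{tr}w(\Sigma)G-t\,(m-\operatorname{tr}\widehat\Sigma G).
$$

By Eqs. (8) and (11), the right side divided by $n$ tends to

$$
\frac{t\kappa}{t-\kappa}\big(r(\kappa)-r(t)\big)-t\big(a-r(\kappa)\big).
$$

Let $\omega\to0$, so that $\kappa\to\kappa_0$, and then let $t\to\infty$. ∎

Now suppose $N/n\to a$ and $T/n\to b$, both finite. Divide the array $\Phi$ by a further factor $n$, and call the ridge in these units $g$. In terms of the original quantities,

$$
\gamma=\mathcal An^{1-\alpha}g,\qquad L=\mathcal An^{-\alpha}\cdot n\,\mathbb Ee^2. \tag{12}
$$

Until Sec. IV, $g$ converges to a limit in $(0,\infty)$. Let $U$ and $X$ have columns $\psi(u_j)$, $j\le N$, and $\chi(x^s)$, $s\le T$. Then $\varphi=U^{\mathsf T}SX/n$. Put $K_X=X^{\mathsf T}\Lambda X/n$ and $K_U=U^{\mathsf T}\Lambda U/n$.

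We apply Lemma 3 twice. With $v=S\chi$ it gives

$$
n^{-1}\operatorname{tr}K_X(K_X+\omega)^{-1}\to\varrho,\qquad\text{where }\omega=\varrho^{-p}(b-\varrho). \tag{13}
$$

Next, condition on $X$ and take $v=B\psi$ with $B=X^{\mathsf T}S/\sqrt n$. Now $\Sigma=K_X$ and $\widehat\Sigma=\varphi^{\mathsf T}\varphi$. Eq. (13) supplies the function $r$. The trace bound and lightness follow from Eq. (7) and Chebyshev's inequality, since $\|BP_\eta\|_F^2$ is a sum over independent samples. These hypotheses hold in probability, which suffices by passing to almost surely convergent subsequences.

Define $\varrho=\varrho(g)\in(0,\min(a,b))$ by

$$
g=\varrho^{-p}(a-\varrho)(b-\varrho). \tag{14}
$$

This is the consistency relation of Ref. [3]. Lemma 3 and its transpose give, in probability,

$$
\frac1n\operatorname{tr}\varphi^{\mathsf T}\varphi Q\to\varrho,\qquad 
\ell:=y^{\mathsf T}Qy\to\frac{\varrho}{a-\varrho},\qquad 
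\ell':=\widehat\varphi^{\mathsf T}q\widehat\varphi\to\frac{\varrho}{b-\varrho}. \tag{15}
$$

### E. Factorization of the test loss

Put $F=\Phi(g+\Phi^{\mathsf T}\Phi)^{-1}$. It is the off-diagonal block of the inverse of

$$
\begin{pmatrix}\sqrt g&\Phi\\ \Phi^{\mathsf T}&-\sqrt g\end{pmatrix}.
$$

The Schur complement of this matrix on the two indices belonging to the teacher and the test sample is

$$
\begin{pmatrix}\sqrt g\,(1+\ell)&e\\ e&-\sqrt g\,(1+\ell')\end{pmatrix}.
$$

Inverting it gives the exact identity

$$
e=F_{N+1,T+1}\,\big[g(1+\ell)(1+\ell')+e^2\big]. \tag{16}
$$

The rows of $\Phi$ are exchangeable, and so are its columns. The second moment of the first factor is therefore determined by the spectrum:

$$
(N+1)(T+1)\,\mathbb EF_{N+1,T+1}^2=\mathbb E\|F\|_F^2=-\partial_g\,\mathbb E\operatorname{tr}\frac{\Phi^{\mathsf T}\Phi}{g+\Phi^{\mathsf T}\Phi}.
$$

The trace is convex in $g$, so its limit may be differentiated. Using Eq. (15) at size $(N+1,T+1)$, we obtain

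$$
n\,\mathbb EF_{N+1,T+1}^2\to|\varrho'(g)|/(ab). \tag{17}
$$

To take expectations in Eq. (16), we must rule out rare large errors.

**Lemma 4.** The variables $ne^2$, $\ell$ and $\ell'$ are bounded in $L^2$.

*Proof.* Outside an event of probability $O(e^{-cn})$,

$$
\Lambda\preceq C\big(1+SXX^{\mathsf T}S/n\big),\qquad K_X\preceq CQ^{-1}. \tag{18}
$$

Both bounds come from Lemma 2. For the second, its hypothesis holds with probability $1-e^{-cn}$, by Eq. (13) at large $\omega$ and bounded differences. All the variables have moments bounded by powers of $n$, so we may assume Eq. (18). Then $n^{-1}\operatorname{tr}K_XQ\le C$, and Eq. (7) bounds $\ell$. Transposition bounds $\ell'$.

For the fresh pair $\psi,\chi$ we have $ne=\chi^{\mathsf T}R\psi$, where

$$
R=S(1-U\Theta),\qquad\Theta=\varphi QX^{\mathsf T}S/n. \tag{19}
$$

The second bound in Eq. (18) gives

$$
\Theta\Theta^{\mathsf T}=\varphi QK_XQ\varphi^{\mathsf T}/n\preceq C/n,\qquad 
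\|X^{\mathsf T}R\|_F^2=\|gQX^{\mathsf T}S\|_F^2\le Cn^2.
$$

Write $P=P_1$ and $P'=1-P$. Applying the first bound in Eq. (18) to the columns of $P'(1-U\Theta)$ gives the last of the following estimates:

$$
\begin{aligned}
\|PR\|_F&\le\|PS\|_F+\|PSU\|_F\|\Theta\|,\\
\|X^{\mathsf T}PR\|_F&\le\|X^{\mathsf T}PS\|_F+\|X^{\mathsf T}PSU\|_F\|\Theta\|,\\
\|P'R\|_F&\le C\big(\|P'\|_F+\|P'U\|_F\|\Theta\|\big)+Cn^{-1/2}\big(\|X^{\mathsf T}R\|_F+\|X^{\mathsf T}PR\|_F\big).
\end{aligned}
$$

By (P1), $\|PS\|_F$ and $\|P'\|_F$ are $O(n^{1/2})$. By Eq. (7), the norms $\|PSU\|_F$, $\|P'U\|_F$ and $\|X^{\mathsf T}PS\|_F$ are $O(n)$ in $L^4$, and $\|X^{\mathsf T}PSU\|_F$ is $O(n^{3/2})$ in $L^4$. Thus $\mathbb E\|R\|_F^4=O(n^2)$. Eq. (7) now gives $\mathbb E(ne)^4=O(n^2)$. ∎

### F. Result

By Eq. (15) and Lemma 4, the bracket in Eq. (16) tends in probability to $ab\,\varrho^{-p}$. It is bounded below by $g$, and $ne^2$ is uniformly integrable. Eqs. (16) and (17) therefore yield

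$$
n\,\mathbb Ee^2\to\mathcal L(g):=ab\,\varrho^{-2p}|\varrho'(g)|
=\frac{ab}{(\alpha+1)ab\,\varrho^\alpha-\alpha(a+b)\varrho^{\alpha+1}+(\alpha-1)\varrho^{\alpha+2}}. \tag{20}
$$

Passing to subsequences and restoring units with Eq. (12), we have proved the following.

**Theorem 1.** Under the standing assumption, let $N/T$ stay in a compact subset of $(0,\infty)$ and let $\rho/n$ stay in a compact subset of $(0,1)$. For $\gamma=\mathcal A\,(N-\rho)(T-\rho)\,\rho^{-1-\alpha}$,

$$
L(N,T,\gamma)\simeq\frac{\mathcal A\,NT}{(\alpha+1)NT\rho^\alpha-\alpha(N+T)\rho^{\alpha+1}+(\alpha-1)\rho^{\alpha+2}}.
$$

This is the planar formula of Ref. [3]. The activations, the depth and the input dimension enter only through $\mathcal A$.

## IV. Discussion

### A. Ridgeless limit and over-regularization

To minimize over all $\gamma\ge0$, we must exclude a better minimum outside the window of Theorem 1. We now display the ridge as a subscript.

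**Lemma 5.** Let $N/n\to a$ and $T/n\to b$, both finite. If $g_n\to\infty$, then $n\mathbb Ee_{g_n}^2\to\infty$. If $g_n\ge0$ and $g_n\to0$, then $\liminf n\mathbb Ee_{g_n}^2\ge\mathcal L(0+)$.

*Proof.* By transposition, assume $a\le b$. Train the student on all $T+1$ samples, and let $Q^+$ and $y^+$ be the corresponding resolvent and labels. The vector of training residuals is $\mathbf r_g=gQ^+y^+$. Its coordinates are exchangeable. Its last coordinate $\varepsilon_g$ obeys the leave-one-out identity

$$
e_g=(1+\ell'_g)\,\varepsilon_g.
$$

The function $\ell'_g$ decreases in $g$. The positive matrices $gQ^+$ commute and increase in $g$.

*Large ridge.* For fixed $g_1$ and large $n$,

$$
n\mathbb Ee_{g_n}^2\ge n\mathbb E\varepsilon_{g_n}^2\ge n\mathbb E\varepsilon_{g_1}^2\to(1-\varrho(g_1)/b)^2\mathcal L(g_1).
$$

The limit diverges as $g_1\to\infty$.

*Small ridge, $a<b$.* For $0\le g\le g_1$, monotonicity gives

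$$
|\mathbf r_{g_1}-\mathbf r_g|^2\le|\mathbf r_{g_1}|^2-|\mathbf r_0|^2.
$$

Write $\varrho_1=\varrho(g_1)$. By Eq. (15) and Lemma 4,

$$
\mathbb E|\mathbf r_{g_1}|^2\le g_1\,\mathbb E\,y^{+\mathsf T}Q^+y^+\to\varrho_1^{-\alpha}(b-\varrho_1).
$$

Eq. (9), applied conditionally on the samples, and Fatou's lemma give $\liminf\mathbb E|\mathbf r_0|^2\ge a^{-\alpha}(b-a)$. Since $\varrho_1\to a$ as $g_1\to0$, exchangeability implies

$$
\lim_{g_1\to0}\limsup_n\sqrt n\,\|\varepsilon_{g_1}-\varepsilon_{g_n}\|_2=0.
$$

Put $C_0=2b/(b-a)$ and $w=\min(1+\ell'_{g_1},C_0)$. For $g_n\le g_1$ we have $|e_{g_n}|\ge w|\varepsilon_{g_n}|$, including at $g_n=0$ by continuity. Hence

$$
\sqrt n\,\|e_{g_n}\|_2\ge\sqrt n\,\|w\varepsilon_{g_1}\|_2-C_0\sqrt n\,\|\varepsilon_{g_1}-\varepsilon_{g_n}\|_2.
$$

With probability tending to one, $w\varepsilon_{g_1}=e_{g_1}$. By Lemma 4, the first term on the right tends to $\mathcal L(g_1)^{1/2}$. Now let $g_1\to0$.

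*Small ridge, $a=b$.* Here $\mathcal L(0+)=\infty$. Eq. (13) can be inverted analytically near $\omega=0$, $\varrho=b$. So $(b-\varrho)/\omega$, the Stieltjes transform of the limiting spectrum of $K_X$, is analytic near zero. It follows that all but $o(n)$ eigenvalues of $K_X$ exceed some $c>0$, in probability. The same holds for $K_U$.

Put $M_g=\varphi(g+\varphi^{\mathsf T}\varphi)^{-1}$. By Eq. (19),

$$
\|R_g-R_1\|_F=\big\|K_U^{1/2}(M_g-M_1)K_X^{1/2}\big\|_F.
$$

The square of this norm is at least $c^2$ times the sum of the squared singular values of $M_g-M_1$, with the largest $o(n)$ omitted. For $g\le g_1<1$, these singular values dominate those of $M_{g_1}-M_1$, which are bounded. Therefore, in probability,

$$
\|R_{g_n}-R_1\|_F\ge c\,\|M_{g_1}-M_1\|_F-o(\sqrt n).
$$

By Eq. (15) and convexity, $n^{-1}\|M_g\|_F^2\to|\varrho'(g)|$, which diverges as $g\to0$ when $a=b$. Since $\mathbb E\|R_1\|_F^2=O(n)$, we conclude that $n\mathbb Ee_{g_n}^2=n^{-1}\mathbb E\|R_{g_n}\|_F^2\to\infty$. ∎

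### B. Scaling laws for the optimal test loss and ridge parameter

As in Ref. [3], define

$$
\nu=\sqrt{1-\frac{(\alpha-1)(\alpha+2)}{\alpha(\alpha+1)}\,\frac{4NT}{(N+T)^2}}.
$$

**Theorem 2.** Under the standing assumption, and with no restriction on $N/T$,

$$
\inf_{\gamma\ge0}L(N,T,\gamma)\simeq\mathcal A\,\Big(\frac{1+\nu}2\Big)^{1+\alpha}\frac{2+\alpha}{1+(1+\alpha)\nu}\Big(\frac1N+\frac1T\Big)^{\alpha}. \tag{21}
$$

If $N/T$ stays in a compact subset of $(0,\infty)$, every ridge $\gamma^\star$ that attains the infimum up to a factor $1+o(1)$ satisfies

$$
\gamma^\star\simeq\mathcal A\,\frac{2}{\alpha(\alpha+1)}\Big(\frac{1+\nu}2\Big)^{\alpha-1}\Big(\frac1N+\frac1T\Big)^{\alpha-1}. \tag{22}
$$

*Proof.* By transposition and passage to subsequences, we may assume that $n=N$ and that $T/N$ has a limit in $[1,\infty]$.

*Finite limit.* The $\varrho$-derivative of the denominator in Eq. (20) is

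$$
\varrho^{\alpha-1}\big[\alpha(\alpha+1)(a-\varrho)(b-\varrho)-2\varrho^2\big].
$$

On $(0,a)$ the bracket decreases strictly from a positive to a negative value. So $\mathcal L$ has a unique minimum, at $1/\varrho=\frac{1+\nu}2(1/a+1/b)$, and this minimum is strictly below $\mathcal L(0+)$. Eq. (20) holds locally uniformly in $g$, and Lemma 5 excludes $g\to0$ and $g\to\infty$. Hence the infimum and every sequence of near-minimizers converge. Substitution into Eqs. (12), (14) and (20) gives both formulas.

*Infinite limit.* Use the units of Sec. III A, without dividing the array by $n$. Since $\nu\to1$, we must show that $n^{-1}\inf_\gamma L\to1$. Apply Lemma 3 to $v=S\psi$ with $a=1$. Every prediction lies in the span of the $N$ features, so $L\ge\mathbb E\operatorname{tr}\Lambda\Pi$. Eq. (9), with $\kappa_0=1$, gives the lower bound.

For the upper bound, fix $\omega>0$, take $\gamma=Tn\omega$ and condition on $u_1,\dots,u_{N+1}$. Let $\phi(x)\in\mathbb R^N$ be the feature vector. Put $\Gamma=\mathbb E_x\phi\phi^{\mathsf T}$, and let $\widehat\Gamma$ be its average over the training set. Let $\theta_0$ minimize

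$$
\mathbb E_x\big(f(u_{N+1},x)-\theta\cdot\phi(x)\big)^2+n\omega|\theta|^2,
$$

and let $h(x)$ be its residual. The minimum equals $\omega v^{\mathsf T}Gv$. By Eq. (8), $\limsup n^{-1}\mathbb Eh^2\le\kappa\,r(\kappa)$, which tends to $1$ as $\omega\to0$.

The trained readout satisfies

$$
\theta-\theta_0=(\widehat\Gamma+n\omega)^{-1}\zeta,\qquad \zeta=\frac1T\sum_{s\le T}h(x^s)\phi(x^s)-\mathbb E_x[h\phi].
$$

Since $N=o(T)$, Lemma 2 gives $\Gamma+n\omega\preceq C(\widehat\Gamma+n\omega)$ with probability at least $1-e^{-cT}$. The complementary event is negligible, because the loss has moments bounded by powers of $T$. On the good event,

$$
(\theta-\theta_0)^{\mathsf T}\Gamma(\theta-\theta_0)\le C\zeta^{\mathsf T}(\Gamma+n\omega)^{-1}\zeta.
$$

By Cauchy–Schwarz and Eq. (7), the conditional mean of the right side is at most $C(N/T)\,\mathbb E_xh^2$. Thus $L\le(1+o(1))\mathbb Eh^2+o(n)$. Letting $\omega\to0$ completes the proof. ∎

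For $D=\infty$, both laws acquire the factor $(\log n)^{(d-1)(1+\alpha)}$ relative to the linear model. For finite $D$ and $d\ge2$, the amplitude rises until $n=D^{d/2}$ and then falls. At $\alpha=1$, Eq. (22) reduces to $\gamma^\star\simeq\mathcal A$, so the optimal ridge traces the square of the spline.

The exponent $d$ in the condition $n\le D^{d-\epsilon}$ cannot be raised. There are at most $\binom{D+d}{d}$ latent modes. Once $N$ and $T$ reach this number, $U$ and $X$ have full row rank almost surely, and the ridgeless student is exact.

### C. Other activations

The definitions of $f$ and $L$ also make sense for non-polynomial activations, with the teacher again drawn from the same architecture.

**Theorem 3.** Let $H=1$ and $D=\infty$. Let $\sigma$ be measurable, of polynomial growth, and not almost everywhere equal to a polynomial. For every $k$ there is $c_k>0$ such that

$$
\inf_\gamma L(N,T,\gamma)\ge c_k\,n^{-\alpha}(\log n)^k
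$$

for all large $n$. If $\sigma$ is ReLU, then for every $\delta>0$ we have $\inf_\gamma L\ge c_\delta n^{-\delta}$ for all large $n$.

*Proof.* We use the original units. Given the training set, the loss is the squared Frobenius distance from $S$ to an operator of rank at most $n$. With the eigenvalues in decreasing order, the Eckart–Young theorem gives $L\ge\sum_{I>n}\lambda_I$.

For $|J|=m$, Hermite expansion gives

$$
\mathbb E_u[f\,u_J]=z_J\,h_m(|z|),\qquad h_m(t)=t^{-m}\,\mathbb E[\sigma(t\xi)\mathrm{He}_m(\xi)],\quad\xi\sim N(0,1).
$$

The function $h_m$ is continuous on $(0,\infty)$, and $h_m(1)\neq0$ for infinitely many $m$. Fix such an $m$. By sign symmetry in $x$, the functions $z_Jh_m(|z|)$ are orthogonal. Their squared norms are at least $c[J]^{-p}$. Indeed, $|h_m(|z|)|$ is bounded below on an event of positive probability, while $\mathbb P(|x_J|<s)\to0$ as $s\to0$, uniformly in $J$.

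The min–max principle and Eq. (5), with $m$ in place of $d$, give $\lambda_{2n}\ge c(\log^{m-1}n/n)^p$. Since $L\ge n\lambda_{2n}$ and $m$ can be arbitrarily large, the first claim follows.

For ReLU, let $\vartheta$ be the angle between $z$ and $z'$. The kernel is a sum of positive kernels,

$$
K_1=\sum_m\tau_m|z||z'|\cos^m\vartheta,\qquad \tau_m=\frac{((m-3)!!)^2}{2\pi\,m!}\asymp m^{-5/2}\quad(m\ge2\text{ even}).
$$

Given $z'$, the component of $z$ orthogonal to $z'$ is Gaussian. By interlacing, its $j$th covariance eigenvalue is at least $(j+1)^{-p}$. Hence $\sin^2\vartheta$ has all negative moments.

Since $\cos^{2m}\vartheta\le e^{-m\sin^2\vartheta}$, the $m$th kernel has Hilbert–Schmidt norm $O(\tau_mm^{-k})$ for every $k$. Its trace is $\tau_m\mathbb E|z|^2$. Therefore

$$
\sum_{I>n}\lambda_I\ge\tau_m\big(\mathbb E|z|^2-C_k\sqrt n\,m^{-k}\big).
$$

Take an even $m\asymp n^{2\delta/5}$ and $k$ large. ∎

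## V. Duality

Ref. [3] explains the symmetry between $N$ and $T$ by matching planar diagrams. Eq. (1) shows how it extends to nonlinear networks. Transposing $\Phi$ exchanges features with samples and the teacher with the test point, and it leaves the error unchanged.

For one hidden layer,

$$
f(u,x)=\sigma\Big(\sum_ii^{-p/2}u_ix_i\Big)=f(x,u),
$$

and $u$ and $x$ have the same law. Hence $L(N,T,\gamma)=L(T,N,\gamma)$ exactly, at every size and ridge, for every activation with $f\in L^2$.

For deeper networks, transposition in general produces a different model, since the functions $\psi_J$ of Sec. III C need not be distributed like the $x_J$. Both families nevertheless satisfy (P2) and (P3), and they share one spectrum. This is why the symmetry reappears in Theorems 1 and 2.

## VI. Conclusions

The planar solution of the linear model gives the exact leading test loss of the polynomial networks of Sec. II on Gaussian power-law inputs. The reason is that the modes being learned at size $n$ are products of $d$ distinct input coordinates, and any one coordinate enters only a fraction $O(1/\log n)$ of them. The number of these products determines the amplitude in Eq. (2).

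We have not proved a rate of convergence, and the logarithmic errors in the mode count suggest that it is slow. The law for the optimal ridge is proved only for comparable $N$ and $T$. Finite inner widths and trained features remain open. So does the exact loss for analytic activations such as the cosine, where Theorem 3 shows that the correction to $n^{-\alpha}$ exceeds every power of the logarithm.

## Appendix A: Effect of label noise

Add independent centered noise of variance $\sigma_\varepsilon^2$ to the training labels. In the original units, the loss increases by $\sigma_\varepsilon^2$ times the scale-invariant quantity

$$
\mathbb E|\varphi^{\mathsf T}q\widehat\varphi|^2=\partial_g\,\mathbb E[g\ell'_g].
$$

The function $g\ell'_g$ is concave in $g$. By Eq. (15) and Lemma 4, its mean tends to $g\varrho/(b-\varrho)=\varrho^{-\alpha}(a-\varrho)$, so the derivative of the mean converges as well. Under the hypotheses of Theorem 1, the additional loss is therefore asymptotic to

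$$
\sigma_\varepsilon^2\,\frac{\rho\,[\alpha(N-\rho)+\rho]}{(1+\alpha)(N-\rho)(T-\rho)+\rho\,(N+T-2\rho)}.
$$

This agrees with the noise term of Ref. [3]. At fixed $\rho$ it does not depend on the activations, the depth or $D$.
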